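# Better Teachers, Worse Students: Limits of Convex Distillation in an Unbalanced Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saglietti and Zdeborová found that, on an unbalanced Gaussian mixture, a sparse linear student nearly reaches its Bayes error when distilled from a proxy of the Bayes optimal teacher. We study how far this can be pushed with the actual Bayes optimal teacher. We work in the high-dimensional limit, with one round of distillation on the teacher's training set, a ridge penalty and an unpenalized bias. We optimize over the penalty and over all smooth, strictly convex losses that treat the two labels symmetrically. For teachers wider than the student, we prove that every such procedure wastes an explicit fraction of the data. We also prove that the best student error strictly increases as the teacher becomes wider and more accurate. When the noise variance $\Delta$ vanishes, the ratio of the best student error to its Bayes error grows as $\exp[(C+o(1))\Delta^{-1/3}]$. We compute $C$ and show that cross-entropy distillation with a teacher temperature attains it.

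## I. Introduction

Knowledge distillation (KD) trains a small student on the outputs of a large teacher [1]. One might expect a better teacher to produce a better student, but experiments often show the opposite once the teacher is much larger than the student [4, 5]. This effect is called the *capacity gap*. An experiment cannot tell whether the gap would disappear with a better temperature or loss. That requires a lower bound valid for a whole class of procedures.

The model of Saglietti and Zdeborová [2] is well suited to this question. The data form two Gaussian clusters of unequal size, and the student is a linear classifier restricted to a fraction of the coordinates. Tuned logistic regression is not Bayes optimal there, although a Hebbian linear rule is [3]. Using the replica method, [2] found that a Bayes optimal teacher lets the student nearly close this gap, and concluded that the student inherits the quality of its teacher. The computation treats one loss and one teacher width. It also replaces the Hebbian teacher by a noisy copy of the signal that is independent of the training noise.

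Several works relate the student's performance to the choice of teacher. Upper bounds on the student's risk are given in [6, 7]. The closest result to ours is due to Yang et al. [8]. They show, for least squares with privileged features, that the most predictive teacher need not be the best, because its outputs have a larger variance. Ildiz et al. [9] find that the optimal teacher in ridgeless regression can differ from the ground truth. Xie et al. [10] show that an unregularized teacher in nested generalized linear models leaves the student's solution unchanged. Optimal self-distillation under squared loss is studied in [11, 12]. For unbalanced mixtures, Takanami et al. [13] use replicas to describe a conflict between learning the direction and learning the bias.

These results concern prescribed families of losses. To our knowledge, none proves a capacity gap that survives optimization over convex losses.

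We consider the following class. Given samples $(x_i,s_i)_{i\le M}$ with $s_i=\pm1$ and a teacher $\tilde f$, the student minimizes
$$
\frac1M\sum_{i=1}^M\ell\big(s_i(w\cdot x_i+b),\,s_i\tilde f(x_i)\big)+\frac\lambda2|w|^2 .\tag{1}
$$
The pair $(\ell,\lambda)$ is **admissible** if:

- $\lambda>0$;
- $\ell(\cdot,\tilde u)$ is strictly convex and bounded below for every $\tilde u$;
- $\partial_u\ell(u,\tilde u)$ exists and is Lipschitz on $\mathbb R^2$.

The pair may depend on all model parameters, but not on the dimension or the realized data. The main example is the loss of [2], with mixing parameter $\chi\in[0,1]$ and teacher temperature $T>0$:
$$
\ell_{\chi,T}(u,\tilde u)=\log(1+e^u)-\Big(1-\chi+\frac{\chi}{1+e^{-\tilde u/T}}\Big)u .\tag{2}
$$
A temperature shared by both models, label smoothing and logit matching are also admissible.

### Main contributions

Let the student read a fraction $\eta$ of the coordinates, and let the teacher be Bayes optimal on a fraction $\kappa$. For unbalanced clusters, in the high-dimensional limit, we prove the following.

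- For $\kappa>\eta$, every admissible procedure wastes an explicit fraction of the samples. At the parameters of [2], this fraction exceeds one fifth at every sample size (Theorem 1).
- For $\kappa>\eta$, the best admissible student error is strictly increasing in $\kappa$, at every noise level and sample size (Theorem 2).
- At low noise, the ratio of this error to the student's Bayes error diverges. We find the sharp asymptotics of its logarithm, attained by (2). Some teachers *narrower than the student* beat the full teacher by an unbounded factor (Theorem 3).
- In the same limit, distillation beats tuned ridge logistic regression by an unbounded factor (Theorem 4).

These are limits of the procedure (1), not information-theoretic limits. A student allowed to copy the weights of a wider teacher could be Bayes optimal. Class reweighting, refitting the bias, repeated distillation and the proxy teacher of [2] are not covered.

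Section II defines the model. Section III gives equations describing all admissible students, and Section IV states the theorems. The longer proofs are in the appendices.

## II. Gaussian mixture model

We divide the inputs of [2] by $\sqrt\Delta$, so that
$$
x_i=s_i\mu+z_i,\qquad \mu=v/\sqrt{\Delta N},\qquad v,z_i\sim\mathcal N(0,I_N),\qquad \mathbb P(s_i=1)=\rho,
$$
with $v$, the $z_i$ and the $s_i$ independent. We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. The student's weights are supported on the first $\lfloor\eta N\rfloor$ coordinates. Throughout, $\Delta>0$, $\eta\in(0,1)$ and $\rho\in(0,1)\setminus\{1/2\}$. We write
$$
\bar s=2\rho-1,\qquad V=4\rho(1-\rho),\qquad L=\log\frac{\rho}{1-\rho},\qquad \rho_0=\min(\rho,1-\rho),\qquad \omega^2=\frac\eta\alpha .
$$

### A. Bayes optimal teachers

Let $\bar\xi=M^{-1}\sum_i s_ix_i$, and let $\bar\xi_\kappa$ be its projection on the first $\lfloor\kappa N\rfloor$ coordinates. Put
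$$
D^2=\frac1\Delta+\frac1\alpha,\qquad a_\kappa=\sqrt\kappa\,D,\qquad A_\kappa=\frac{\sqrt\kappa}{\Delta D},\qquad t_\kappa=\frac{L}{2A_\kappa}.
$$
Then $|\bar\xi_\kappa|\to a_\kappa$ and $\mu\cdot\bar\xi_\kappa/|\bar\xi_\kappa|\to A_\kappa$. Let $H$ be the standard Gaussian tail. The limiting Bayes error for classifiers reading these coordinates is [2, 3]
$$
\epsilon_B(\kappa,\alpha)=\min_t\big[\rho H(A_\kappa+t)+(1-\rho)H(A_\kappa-t)\big].
$$
It is strictly decreasing in $\kappa$ and is attained by the Hebbian rule
$$
\tilde f(x)=\bar\xi_\kappa\cdot x/|\bar\xi_\kappa|+t_\kappa .
$$
This is our teacher of width $\kappa$. Its scale is irrelevant, since it can be absorbed in $\ell$. For $\kappa=1$ it is the plug-in estimator of [2].

### B. Mismatch between the two supports

We take $\kappa\in(0,1]\setminus\{\eta\}$, and abbreviate $a=a_\eta$ and $A=A_\eta$. The angle between $\bar\xi_\kappa$ and $\bar\xi_\eta$ is described by
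$$
c^2=\min(\eta/\kappa,\ \kappa/\eta),\qquad \bar c^2=1-c^2,\qquad r=c/\bar c ,
$$
with $c,\bar c>0$. We set $J=1$ if $\kappa<\eta$ and $J=0$ if $\kappa>\eta$.

Proposition 1 below shows that each admissible student has a deterministic limiting test error. We denote by $\epsilon^*(\kappa)$ its infimum over all admissible pairs, and by $\epsilon^{\rm KD}(\kappa)$ its infimum over $\chi,T,\lambda$ for the loss (2).

## III. Distillation with an arbitrary convex loss

Let $g_1,g_2,g_3$ be standard Gaussians and $s$ a label, all independent. Take order parameters $m\in\mathbb R$, $\sigma>0$ and $b\in\mathbb R$, with $m=0$ if $J=0$. Define
$$
h=a+g_1+mg_2+\sigma g_3+sb,\qquad \tilde u=a_\kappa+cg_1+\bar cg_2+st_\kappa .
$$
Here $\tilde u$ represents the teacher's margin on a training point. Up to a constant, $h$ represents the student's margin before it adapts to that point. The student is normalized to have unit component along $\bar\xi_\eta$, and $\tau=\sqrt{m^2+\sigma^2}$ is the tangent of its angle with $\bar\xi_\eta$. Its test error is
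$$
\mathcal E(\tau,b)=\rho H\Big(\frac{A+b}{\sqrt{1+\tau^2}}\Big)+(1-\rho)H\Big(\frac{A-b}{\sqrt{1+\tau^2}}\Big).
$$

Let $\mathcal C$ be the set of square-integrable variables $U=F(h,\tilde u)$ such that each $F(\cdot,\tilde u)$ is Lipschitz with slope in $[-1,0]$. Write
$$
\Lambda=\mathbb E[U(a+g_1)],\qquad \Psi=-\mathbb E[Ug_3]/\sigma .
$$
We call $(m,\sigma,b,U)$ a **solution** if $U\in\mathcal C$ and
$$\mathbb E[Us]=0,\tag{3}$$
$$\Lambda+\Psi=\omega^2,\qquad \Lambda\ge0,\tag{4}$$
$$\Lambda m=J\,\mathbb E[Ug_2],\tag{5}$$
$$\operatorname{Var}U=\omega^2\sigma^2.\tag{6}$$
A solution is **regular** if $\Lambda>0$, $F$ is Lipschitz on $\mathbb R^2$, and $\partial_hF$ lies in a compact subset of $(-1,0)$.

**Proposition 1.**

*(a) The test error of every admissible student converges in probability to a constant. If this constant is less than $\rho_0$, it equals $\mathcal E(\tau,b)$ for some solution. If in addition $\ell$ is a decreasing function of $u$ alone, then $U$ is a positive function of $h$ alone.*

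*(b) For every regular solution, $\mathcal E(\tau,b)$ is the limiting error of the admissible pair defined by $\lambda=\Lambda$ and*
$$
-\partial_u\ell\big(x+F(x,\tilde u)-\mathbb EU,\ \tilde u\big)=F(x,\tilde u),\qquad x\in\mathbb R .\tag{7}
$$

The proof is in Appendix A. The loss does not appear in (3)–(6), so we can optimize over $U$ instead. This device comes from work on optimal M-estimation [14, 15].

Two consequences will be used repeatedly. First, (3) gives
$$
\mathbb EU=-\operatorname{Cov}(U,s)/\bar s,\qquad\text{hence}\qquad \mathbb EU^2\le\operatorname{Var}U/\bar s^2 .\tag{8}
$$
Second, put $S=g_1-rg_2$. The Gaussian $S-(1-rm)g_3/\sigma$ is uncorrelated with the Gaussian parts of $h$ and $\tilde u$, so it is independent of $(s,h,\tilde u)$. Therefore
$$
\mathbb E[US]=-(1-rm)\Psi .\tag{9}
$$

## IV. Main results

### A. Bayes optimality is not inherited from a wider teacher

**Theorem 1.** *Let $\rho\ne1/2$ and $\eta<\kappa\le1$. For all $\alpha,\Delta>0$, we have $\epsilon^*(\kappa)\ge\epsilon_B(\eta,\alpha_{\rm eff})$, where*
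$$
\frac{\alpha}{\alpha_{\rm eff}}=1+\left[\frac{4\rho(1-\rho)}{(1-2\rho)^2}+\frac{\alpha\Delta}{(\kappa-\eta)(\alpha+\Delta)}\right]^{-1}.
$$

*Proof.* Since $\epsilon_B\le\rho_0$, it suffices to consider solutions. Here $m=0$, so (4), (9), (8) and (6) give
$$
\omega^2=\mathbb E[U(a+rg_2)]=\operatorname{Cov}\Big(U,\ rg_2-\frac{a}{\bar s}s\Big)\le\omega\sigma\sqrt{r^2+a^2V/\bar s^2}.
$$
We have $r^2/a^2=\alpha\Delta/((\kappa-\eta)(\alpha+\Delta))$. The inequality therefore says that $1+a^2\sigma^2/\omega^2\ge\alpha/\alpha_{\rm eff}$. Using $a^2/\omega^2=(\alpha+\Delta)/\Delta$, we obtain
$$
\frac{A^2}{1+\sigma^2}=\frac{\eta}{\Delta\big[1+\frac\Delta\alpha(1+a^2\sigma^2/\omega^2)\big]}\le\frac{\eta}{\Delta(1+\Delta/\alpha_{\rm eff})}.
$$
The right side is $A_\eta^2$ at sample ratio $\alpha_{\rm eff}$. Minimizing over the bias finishes the proof. ∎

The setting of [2] is $\rho=0.2$, $\Delta=1$, $\eta=1/2$, $\kappa=1$. The bracket is then less than $16/9+2$, so $\alpha_{\rm eff}<\frac{34}{43}\alpha$ for every $\alpha$. Even when the learning curves look close at large $\alpha$, more than a fifth of the data is lost.

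### B. A capacity gap that tuning cannot remove

**Theorem 2.** *Let $\rho\neq1/2$. For all $\alpha,\Delta>0$ and $\eta<\kappa<\kappa'\le1$,*
$$
\epsilon^*(\kappa)<\epsilon^*(\kappa').
$$

Thus some admissible student of the less accurate teacher beats every admissible student of the more accurate one.

The reason is that the student already knows the training labels. Given a label, the extra coordinates of the wider teacher contribute only a constant and independent noise. On a common probability space,
$$
\sqrt{\kappa'}\,\tilde u_{\kappa'}=\sqrt\kappa\,\tilde u_\kappa+(\kappa'-\kappa)D+\sqrt{\kappa'-\kappa}\;\zeta,\qquad\zeta\sim\mathcal N(0,1).\tag{10}
$$
This follows from $\sqrt\kappa\,\tilde u_\kappa=\kappa D+\sqrt\eta\,g_1+\sqrt{\kappa-\eta}\,g_2+sL\Delta D/2$, whose last term does not depend on $\kappa$. The better teacher's margin is therefore a garbling of the worse teacher's margin, in the sense of Blackwell [18]. Appendix C turns this into a strict inequality.

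### C. The sharp size of the gap at low noise

Define $\Gamma(\kappa)$ by $1/\Gamma=1+r^2\omega^2/(\omega^2+J)$. Explicitly,
$$
\Gamma(\kappa)=1-\frac\eta\kappa\quad(\kappa>\eta),\qquad\quad\Gamma(\kappa)=\Big[1+\frac{\kappa\eta}{(\eta-\kappa)(\eta+\alpha)}\Big]^{-1}\quad(\kappa<\eta).
$$

**Theorem 3.** *Fix $\alpha$, $\eta$, $\kappa\ne\eta$ and $\rho\ne1/2$. As $\Delta\to0$,*
$$
\log\frac{\epsilon^*(\kappa)}{\epsilon_B(\eta,\alpha)}\ \sim\ \log\frac{\epsilon^{\rm KD}(\kappa)}{\epsilon_B(\eta,\alpha)}\ \sim\ \frac32\left(\frac{\eta\,|1-2\rho|}{4\rho(1-\rho)}\right)^{2/3}\left(\frac{\Gamma(\kappa)}{\alpha\Delta}\right)^{1/3}.
$$

Here $N\to\infty$ is taken first, then the infimum, and then $\Delta\to0$. All three errors equal $\exp[-(1+o(1))\eta/(2\Delta)]$, and the theorem describes their ratios.

At this order, no admissible loss improves on (2). Moreover, the ratio $\epsilon^*(\kappa')/\epsilon^{\rm KD}(\kappa)$ diverges whenever $\Gamma(\kappa)<\Gamma(\kappa')$. For $\kappa'=1$, this holds for every $\kappa\neq\eta$ with
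$$
\frac{\eta(\eta+\alpha)}{1+\alpha}<\kappa<1 .
$$
The range includes teachers narrower than the student, whose own error is exponentially larger than the student's.

The exponent $1/3$ quantifies the conflict between direction and bias observed in [3, 13]. The logarithm of the error ratio is essentially $A|b|+A^2\tau^2/2$, and (3) keeps $A|b|\tau$ bounded away from zero.

### D. Comparison with direct regularization

Let $\epsilon^{\rm ridge}$ be the infimum of the limiting error over admissible pairs whose loss is a decreasing function of $u$ alone. This class contains ridge logistic regression on the labels.

**Theorem 4.** *Fix $\alpha$, $\eta$ and $\rho\ne1/2$. As $\Delta\to0$,*
$$
\log\frac{\epsilon^{\rm ridge}}{\epsilon_B(\eta,\alpha)}\ \ge\ (1-o(1))\,\frac{|L|}{2}\sqrt{\frac{\eta}{\Delta\log(1/\Delta)}} .
$$
*In particular, $\epsilon^{\rm ridge}/\epsilon^{\rm KD}(\kappa)\to\infty$ for every fixed $\kappa\ne\eta$.*

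Theorems 3 and 4 are proved in Appendix D.

## V. Conclusions

One conclusion of [2] holds for the actual Hebbian teacher in a strong form: at low noise, distillation beats tuned logistic regression by an unbounded factor. However, no admissible loss transfers Bayes optimality from a wider teacher. Among such teachers, greater accuracy always makes the best student worse.

We have not determined whether $\epsilon^{\rm KD}(\kappa)$ is itself monotone at fixed $\Delta$. It is also open how much of the gap a chain of intermediate teachers [5] can recover.

## Appendix A: Proof of Proposition 1

We write $\|\cdot\|$ for the $L^2$ norm of a random variable and for the root mean square of a vector in $\mathbb R^M$. Put $\beta=-\partial_u\ell$. Subtracting a function of $\tilde u$, we assume $\ell(0,\tilde u)=0$. The map $(u,\tilde u)\mapsto\mathbb E\ell(u,\tilde u)$ is then Lipschitz on bounded subsets of $L^2\times L^2$.

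### 1. The limiting problem

Consider the convex problem
$$
\min\ \mathbb E\,\ell(u,\tilde u)+\frac\lambda2(m_1^2+m_2^2+\sigma^2),\qquad u=m_1(a+g_1)+m_2g_2+\sigma g_3+sb+Y.\tag{11}
$$
The variables are $m_1,m_2,b\in\mathbb R$, $\sigma\ge0$, and a function $Y$ of $(s,g_1,g_2,g_3)$. The constraints are $\mathbb EY=0$, $\|Y\|\le\omega\sigma$, and $m_2=0$ if $J=0$.

For every $\tilde u$ we have $\beta(-\infty,\tilde u)\ge0\ge\beta(+\infty,\tilde u)$, and at least one inequality is strict. The laws of $\tilde u$ in the two classes are equivalent. Monotone convergence therefore gives, for large $R$,
$$
\mathbb E[s\beta(sR,\tilde u)]<0<\mathbb E[s\beta(-sR,\tilde u)].
$$
Bounding $\ell$ below by its tangents at $\pm sR$ yields constants $c_0,C>0$ such that
$$
\mathbb E\,\ell(X+sb,\tilde u)\ge c_0|b|-C(1+\|X\|)\qquad\text{for all }X\in L^2.\tag{12}
$$
So (11) has bounded sublevel sets, and a minimizer exists by weak compactness. Strict convexity determines $m_1,m_2,\sigma$ and $u$. It also determines $b$, because $\mathbb Eu=m_1a+\bar sb$.

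### 2. Convergence

Let $e_1=\bar\xi_\eta/|\bar\xi_\eta|$. Write the teacher's direction as $c_Ne_1+\bar c_Ne_2$, where $e_2\perp e_1$ is a unit vector and $(c_N,\bar c_N)\to(c,\bar c)$. The vector $e_2$ lies in the student's space if $J=1$ and is orthogonal to it if $J=0$. Decompose
$$
w=m_1e_1+m_2e_2+w^\perp,\qquad \sigma=|w^\perp|.
$$

A Gaussian sample mean is independent of the centered sample. We may therefore write $s_ix_i=\bar\xi+(PZ)_i$. Here $P$ projects $\mathbb R^M$ on $\mathbf 1^\perp$, and $Z$ is a standard Gaussian matrix independent of $v$, $\bar\xi$ and the labels. The student's margins are $u^0+PZw^\perp$, where
$$
u^0=m_1(|\bar\xi_\eta|\mathbf 1+PZe_1)+m_2PZe_2+b\,(s_i)_i .
$$
Condition on $\bar\xi$, the labels, $Ze_1$ and $Ze_2$. This fixes the teacher's margins. The map $w^\perp\mapsto PZw^\perp$ remains a standard Gaussian matrix with values in $\mathbf 1^\perp$.

With probability tending to one, (12) holds for the empirical average and the data matrix has operator norm $O(\sqrt M)$. The minimizer of (1) then exists and lies in a fixed ball. We restrict $(w,b)$ to such a ball, large enough to contain the parameters that minimize (11).

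We use the convex Gaussian min-max theorem [16], in the form with auxiliary variables [17].

> Let $G,g,g'$ have independent standard Gaussian entries. Let $\mathcal X,\mathcal Q$ be compact and $\psi$ continuous. Put
> $$\Phi_1=\min_{(w,y)\in\mathcal X}\max_{q\in\mathcal Q}\ q^\top Gw+\psi(w,y,q),$$
> $$\Phi_2=\min_{(w,y)\in\mathcal X}\max_{q\in\mathcal Q}\ |w|\,g\cdot q+|q|\,g'\cdot w+\psi(w,y,q).$$
> Then $\mathbb P(\Phi_1\le t)\le2\mathbb P(\Phi_2\le t)$ for all $t$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi_1\ge t)\le2\mathbb P(\Phi_2\ge t)$.

Replace $PZw^\perp$ in the loss by a variable $y\in\mathbf 1^\perp$ with $\|y\|\le R_1$. Add the maximum of $M^{-1}q\cdot(PZw^\perp-y)$ over $q\in\mathbf 1^\perp$ with $\|q\|\le R_2$. Take $R_1$ large, and $R_2$ larger than the Lipschitz constant of the loss term on these sets. With probability tending to one, this exact penalty leaves the objective unchanged after minimizing over $y$.

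In $\Phi_2$, the maximum over $q$ equals
$$
R_2\big[\|y-\sigma g\|+g'\cdot w^\perp/\sqrt M\big]_+ .
$$
Minimizing over the direction of $w^\perp$ gives $R_2[\|y-\sigma g\|-\omega_N\sigma]_+$, where $\omega_N=|g'|/\sqrt M\to\omega$. This is again an exact penalty. Setting $Y=y-\sigma g$, we obtain (11) for the empirical law of $(s_i,(PZe_1)_i,(PZe_2)_i,g_i)$, with convergent constants.

This empirical law converges in probability to the law of $(s,g_1,g_2,g_3)$ in quadratic Wasserstein distance. Couple the two laws optimally. Conditional expectation maps a feasible $Y$ for either problem to a feasible $Y$ for the other, after rescaling by $1+o(1)$. By Jensen's inequality and the Lipschitz bound, the objective increases by at most $o(1)$. Hence the minimum over $Y$ converges uniformly for bounded $(m_1,m_2,\sigma,b)$. Its limit is continuous and has a unique minimizer.

Apply the second comparison inequality on the whole ball, and the first outside a neighborhood of that minimizer. It follows that the student's parameters $(m_1,m_2,\sigma,b)$ converge in probability to those of (11).

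Given the data, $\mu$ is Gaussian with mean $(\frac{\alpha}{\alpha+\Delta}+o(1))\bar\xi$ and covariance $O(1/N)I$. So $w\cdot\mu\to Am_1$. If $n^2=m_1^2+m_2^2+\sigma^2>0$, the test error converges to
$$
\rho H\big((Am_1+b)/n\big)+(1-\rho)H\big((Am_1-b)/n\big).\tag{13}
$$
This is at least $\rho_0$ when $m_1\le0$.

### 3. Stationarity

Write $\beta=\beta(u,\tilde u)$ at the minimizer of (11). Then
$$
\mathbb E[\beta s]=0,\qquad\lambda m_1=\mathbb E[\beta(a+g_1)],\qquad\lambda m_2=J\,\mathbb E[\beta g_2].
$$

Suppose first that $\beta$ is a.s. constant. Since $\bar s\ne0$, it vanishes, and stationarity gives $m_1=m_2=\sigma=0$. Then $\beta(\pm b,\cdot)\equiv0$, which forces $b=0$. The student is identically zero for every $N$, so its error is that of a constant classifier, at least $\rho_0$.

Otherwise $\sigma>0$. Indeed, at $\sigma=0$ the variable $\beta$ would be independent of $g_3$. Increasing $\sigma$ with $Y\propto\beta-\mathbb E\beta$ would then lower the objective at rate $\omega\operatorname{sd}\beta$. Optimality in $Y$, and under joint scaling of $(\sigma,Y)$, now gives
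$$
Y=\gamma(\beta-\mathbb E\beta),\qquad\gamma=\frac{\omega\sigma}{\operatorname{sd}\beta},\qquad\lambda\sigma=\mathbb E[\beta g_3]+\omega\operatorname{sd}\beta .
$$

If the error is below $\rho_0$, then $m_1>0$. Divide $(m_2,\sigma,b)$ by $m_1$ to obtain $(m,\sigma,b)$, and put $U=\gamma\beta/m_1$. The conditions above become (3)–(6), with $\Lambda=\gamma\lambda$. Moreover,
$$
U=\frac{\gamma}{m_1}\,\beta\big(m_1(h+U-\mathbb EU),\tilde u\big).
$$
The right side decreases in $h+U$. With the constant $\mathbb EU$ fixed, this equation has a unique root $U=F(h,\tilde u)$, with $F$ nonincreasing and $h+F$ nondecreasing in $h$. So $U\in\mathcal C$. The same equation gives the last claim of (a).

For (b), the map $x\mapsto x+F(x,\tilde u)$ is an increasing bijection, bi-Lipschitz uniformly in $\tilde u$. So (7) defines a strongly convex admissible loss. At the feasible point $(1,m,\sigma,b,\,Y=U-\mathbb EU)$ we have $\beta=U$. The derivatives of (11) in the free variables among $m_1,m_2,b$ vanish. The first-order change toward any feasible $(\sigma',Y')$ is
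$$
(\sigma'-\sigma)\sigma(\Psi+\Lambda)-\mathbb E[UY']+\omega^2\sigma^2=\omega^2\sigma\sigma'-\mathbb E[UY']\ge0 .
$$
This point is therefore the minimizer. ∎

## Appendix B: Quadratic losses and high temperature

### 1. Explicit solutions

Fix $k\ge0$ and $b$. Put $d=b-kt_\kappa$ and $K=adV/\bar s+kc$, and assume $K>\max(1,\omega^2)$. Define
$$
m=\frac{Jk\bar c}{K},\qquad\sigma^2=\omega^2\,\frac{(1-kc)^2+(m-k\bar c)^2+Vd^2}{K^2-\omega^2},\tag{14}
$$
and
$$
U=\frac{\omega^2}{K}\Big[\frac d{\bar s}-(h-a)+k(\tilde u-a_\kappa)\Big]=\frac{\omega^2}{K}\Big[\frac d{\bar s}-sd-(1-kc)g_1-(m-k\bar c)g_2-\sigma g_3\Big].
$$
Then $\Psi=\omega^2/K\in(0,1)$, $\mathbb EU=\Psi dV/\bar s$ and $\Lambda=\Psi(K-1)>0$. Direct substitution verifies (3)–(6), so this is a regular solution. By (7), its loss is a positive multiple of
$$
\ell_0=\tfrac12(u-k\tilde u-k')^2,\qquad k'=a-ka_\kappa+\frac d{\bar s}(1-\Psi V).\tag{15}
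$$

Take $k=0$ and let $|b|\to\infty$ with the sign of $\bar s$. Then $\sigma$ stays bounded, and
$$
\mathcal E-\rho_0=(1-\rho_0)H\Big(\frac{|b|+A}{\sqrt{1+\sigma^2}}\Big)-\rho_0H\Big(\frac{|b|-A}{\sqrt{1+\sigma^2}}\Big)
$$
is eventually negative. Hence
$$
\epsilon^*(\kappa)<\rho_0 .\tag{16}
$$

### 2. From squared loss to cross-entropy

The next lemma makes the high-temperature approximation of [1] precise in our setting.

**Lemma 1.** *If $k>0$ and $k'>0$ in (15), then $\epsilon^{\rm KD}(\kappa)\le\mathcal E(\tau,b)$ for the solution (14).*

*Proof.* Let $(\ell_0,\lambda)$ realize the solution. For small $\delta>0$, use the loss (2) with $1-\chi=\delta k'/2$, $1/T=\delta k$ and penalty $\lambda/4$. Dividing the student by $\delta$ preserves its error. It turns the problem into one with penalty $\lambda$ and loss $\ell_\delta(u,\tilde u)=4\delta^{-2}\ell_{\chi,T}(\delta u,\tilde u)$. With primes on losses denoting $\partial_u$,
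$$
\ell_\delta'=\frac2\delta\tanh\frac{\delta u}2-k'-\frac{2\chi}\delta\tanh\frac{\delta k\tilde u}{2}.
$$
This converges pointwise to $\ell_0'$ and is bounded in absolute value by $|u|+k'+k|\tilde u|$. So (12) holds uniformly for small $\delta$, and the minimizers of (11) are uniformly bounded.

Let $u_\delta$ be the optimal margin, and $\theta_\delta$ the optimal $(m_1,m_2,\sigma)$. Adding the variational inequalities for $\ell_\delta$ and $\ell_0$ gives
$$
\lambda|\theta_\delta-\theta_0|^2+\mathbb E\big[(\ell'_\delta(u_\delta)-\ell'_\delta(u_0))(u_\delta-u_0)\big]\le\|\ell'_\delta(u_0)-\ell'_0(u_0)\|\,\|u_\delta-u_0\|\to0 .
$$
Both terms on the left are nonnegative, so $\theta_\delta\to\theta_0$. Since $\ell''_\delta\to1$ locally uniformly, $u_\delta\to u_0$ in probability. Boundedness in $L^2$ gives $\mathbb Eu_\delta\to\mathbb Eu_0$, so the bias converges too. The error (13) therefore converges to $\mathcal E(\tau,b)$. ∎

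## Appendix C: Proof of Theorem 2

Here all teachers are wider than the student, so $m=0$ and (5) is void. Define
$$
W_\kappa(\sigma,b)=\inf\{\operatorname{Var}U:\ U\in\mathcal C\text{ satisfies (3) and (4)}\}.
$$

We will correct small violations of the constraints by adding a function of $\tilde u$ to $U$. This changes neither the slope in $h$ nor $\Psi$. On bounded Lipschitz functions, consider the map
$$
\varphi\mapsto\big(\mathbb E[\varphi(\tilde u)s],\ \mathbb E[\varphi(\tilde u)(a+g_1)]\big).\tag{17}
$$
It is onto $\mathbb R^2$, because $\mathbb E[s\mid\tilde u]$ is bounded and nonzero, while $\mathbb E[a+g_1\mid\tilde u]=c\tilde u+O(1)$ is unbounded. It does not depend on $(\sigma,b)$. So if $\Psi\le\omega^2$, errors of size $\delta$ in the two equalities of (3)–(4) can be removed by a correction of norm $O(\delta)$.

**Lemma 2.** *The infimum $W_\kappa$ is attained and is continuous on $\{\sigma>0\}$. If $W_\kappa(\sigma,b)<\omega^2\sigma^2$, then $\epsilon^*(\kappa)\le\mathcal E(\sigma,b)$.*

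*Proof.* By (17), one function $\varphi(\tilde u)$ is feasible for all $(\sigma,b)$, so $W_\kappa$ is bounded. The feasible set is closed and convex in $L^2$, and (8) bounds minimizing sequences. The infimum is therefore attained.

Move $(\sigma,b)$ by $\delta$ while keeping an optimal $F$. Since $F$ is 1-Lipschitz in $h$, the variable $U$ moves by $O(\delta)$ in $L^2$. Multiply it by $1-O(\delta)$ to restore $\Psi\le\omega^2$, and then correct it. The constants are locally uniform, which proves continuity.

For the last claim, take an optimal $F$. Clip $h$, clip the values of $F$, and mollify in $\tilde u$. This gives arbitrarily good $L^2$ approximations $F_1$ that are Lipschitz on $\mathbb R^2$ and respect the slope constraint.

For small $\delta$ and a sufficiently good approximation, $(1-\delta)F_1-\delta^2h$ has $\Psi<\omega^2$ and slope in a compact subset of $(-1,0)$. After correction, it satisfies (3)–(4) with $\Lambda>0$ and has variance below $\omega^2\sigma^2$.

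Finally, choose a nonzero $\varphi$ in the kernel of (17). It is nonconstant, since $\bar s\neq0$. Adding a suitable multiple of it raises the variance to exactly $\omega^2\sigma^2$. This gives a regular solution, and Proposition 1(b) applies. ∎

**Lemma 3.** *A minimizer defining $W_\kappa(\sigma,b)$ is never a function of $h$ alone.*

*Proof.* By (17), the two equalities can be perturbed freely while keeping $\Lambda>0$. Lagrange multipliers therefore exist. There are $\nu_0$ and $\nu_1\ge\nu_2$, with $(\nu_1-\nu_2)\Lambda=0$, such that
$$
\mathbb E[(R-U)(U'-U)]\le0\quad\text{for all }U'\in\mathcal C,\qquad R=\mathbb EU+\nu_0s+\nu_1(a+g_1)-\nu_2\frac{g_3}\sigma .\tag{18}
$$
Taking $U'=0$ gives $\nu_2\omega^2\ge\operatorname{Var}U$. A constant $U$ would vanish by (3) and violate (4). Hence $\nu_1\ge\nu_2>0$.

Gaussian regression given $s$, followed by averaging over $s$, gives
$$
\mathbb E[R\mid h,\tilde u]=k_1h+k_2\tilde u+B(h,\tilde u),\qquad k_2=\frac{c(\nu_1\sigma^2+\nu_2)}{\bar c^2+\sigma^2}>0,
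$$
where $k_1$ is a constant and $B$ is bounded and continuous.

Suppose that $U=F(h)$, and put $\Pi(x,\tilde u)=\mathbb E[(R-U)1_{h\le x}\mid\tilde u]$. In (18), take $U'=U+\phi(h)1_{\tilde u\in I}$, where $F+\phi$ has slope in $[-1,0]$. Shrinking the interval $I$ to a point gives
$$
\mathbb E[(R-U)\phi(h)\mid\tilde u]\le0\qquad\text{for every }\tilde u .
$$
The choices $\phi=\pm1$ show that $\Pi(\infty,\tilde u)=0$. Integration by parts then gives $\int\Pi(x,\tilde u)\phi'(x)\,dx\ge0$.

Choose $\phi'$ equal to $-F'$, or to $-(1+F')$, on an interval and zero elsewhere. By continuity, $\Pi(\cdot,\tilde u)\ge0$ on the support of the measure $-F'dx$, and $\Pi(\cdot,\tilde u)\le0$ on the support of $(1+F')dx$. These two closed sets cover $\mathbb R$. The first is nonempty because $U$ is not constant.

If the second is empty, then $F'=-1$ almost everywhere. In that case $\Pi(\infty,\tilde u)=(\nu_1+1)c\tilde u+O(1)$, a contradiction.

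Otherwise the two sets share a point $x_0$, since $\mathbb R$ is connected. Then $\mathbb E[R-U\mid h\le x_0,\tilde u]=0$ for all $\tilde u$. Given $(s,\tilde u)$, the variable $h$ is Gaussian with fixed variance, and its mean tends to $+\infty$ with $\tilde u$. So $\mathbb E[|h|\mid h\le x_0,\tilde u]$ stays bounded as $\tilde u\to+\infty$. It follows that $\mathbb E[R-U\mid h\le x_0,\tilde u]=k_2\tilde u+O(1)$, again a contradiction. ∎

*Proof of Theorem 2.* Let $U'$ attain $W_{\kappa'}(\sigma,b)$. Average it over the variable $\zeta$ in (10), which is independent of $(s,g_1,g_2,g_3)$. The result is a function of $(h,\tilde u_\kappa)$ that satisfies the slope constraint and (3)–(4). By the law of total variance, its variance is strictly smaller unless $U'$ does not depend on $\zeta$. That would make $U'$ a function of $h$ alone, which Lemma 3 excludes. Thus $W_\kappa<W_{\kappa'}$ everywhere.

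By (16) and Proposition 1(a), there are solutions for $\kappa'$ with $\mathcal E(\sigma_j,b_j)\to\epsilon^*(\kappa')<\rho_0$. The sequence $(\sigma_j,b_j)$ is bounded, since $\liminf\mathcal E\ge\rho_0$ as $\sigma+|b|\to\infty$. The proof of Theorem 1 bounds $\sigma_j$ away from zero. A limit point $(\sigma,b)$ therefore satisfies
$$
\mathcal E(\sigma,b)=\epsilon^*(\kappa'),\qquad W_\kappa(\sigma,b)<W_{\kappa'}(\sigma,b)\le\omega^2\sigma^2 .
$$
Decrease $\sigma$ slightly while keeping $b/\sqrt{1+\sigma^2}$ fixed. This strictly lowers $\mathcal E$, and $W_\kappa<\omega^2\sigma^2$ persists by continuity. Lemma 2 gives $\epsilon^*(\kappa)<\epsilon^*(\kappa')$. ∎

## Appendix D: The low-noise limit

As $\Delta\to0$, we have $a\sim A\sim\sqrt{\eta/\Delta}$ and $t_\kappa=O(1/A)$. Write $\epsilon_B=\epsilon_B(\eta,\alpha)$, so that $\log\epsilon_B=-A^2/2+O(\log A)$. For all $\tau$ and $b$,
$$
\rho_0H(y)\le\mathcal E(\tau,b)\le H(y),\qquad y=\frac{A-|b|}{\sqrt{1+\tau^2}} .\tag{19}
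$$
If $b=O(A^{-1/3})$ and $\tau=O(A^{-2/3})$, this gives
$$
\log(\mathcal E/\epsilon_B)=A|b|+\tfrac12A^2\tau^2+O(\log A).\tag{20}
$$
Put $Q=\omega^2\Gamma\bar s^2/V^2$. The right side of Theorem 3 is asymptotic to $\frac32(A^2Q)^{1/3}$. Since $\epsilon^*\le\epsilon^{\rm KD}$, it suffices to bound $\epsilon^{\rm KD}$ above and $\epsilon^*$ below.

### 1. Upper bound in Theorem 3

In (14), choose
$$
k=\frac{\omega^2c}{\omega^2+J\bar c^2},\qquad b=\operatorname{sign}(\bar s)\,(Q/A)^{1/3}.
$$
Then $d\sim b$ and $K\sim AbV/\bar s\to\infty$. Since $0<k\le c$ and $ca_\kappa\le a$, we have $k'>0$ for small $\Delta$. So Lemma 1 applies. By (14),
$$
K^2\tau^2\to\omega^2(1-2kc+k^2)+Jk^2\bar c^2=\omega^2\Gamma .
$$
Hence $A^2\tau^2\sim Q/b^2$, and (20) equals $(\frac32+o(1))(A^2Q)^{1/3}$.

### 2. Lower bound in Theorem 3

For each small $\Delta$, take an admissible pair with error at most $2\epsilon^*(\kappa)$, together with its solution. The upper bound and (19) give $y\ge A-O(A^{-1/3})$. Therefore $b=O(A^{-1/3})$ and $\tau=O(A^{-2/3})$.

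By (6) and (8), $\|U\|=O(A^{-2/3})$. By (9), $\Psi\to0$. Equation (4) then gives $a\,\mathbb EU\to\omega^2$.

Given $s$, the vector $X=(h-a,\ \tilde u-a_\kappa)^\top$ is Gaussian with mean $s(b,t_\kappa)^\top$ and covariance
$$
\Sigma=\begin{pmatrix}1&c\\c&1\end{pmatrix}+O(\tau).
$$
Bayes' rule and a Taylor expansion give
$$
\mathbb E[s\mid h,\tilde u]=\tanh\Big(\frac L2+(b,t_\kappa)\Sigma^{-1}X\Big)=\bar s+VbS+O_{L^2}(A^{-2/3}).
$$
Here we used $\tanh(L/2)=\bar s$ and $S=\big(g_1-c(cg_1+\bar cg_2)\big)/\bar c^2$. Multiply by $aU$, take expectations and use (3). This yields
$$
a\,|b|\,\big|\mathbb E[US]\big|\to\omega^2|\bar s|/V .\tag{21}
$$

Let $p_j=\mathbb E[Ug_j]$. Bessel's inequality and (6) give $p_1^2+p_2^2\le\omega^2\sigma^2$. Gaussian integration by parts gives $\Psi=-\mathbb E\,\partial_hF\ge0$, so $\Lambda\le\omega^2$. Then (5) gives $Jp_2^2\le\omega^4m^2$. Together,
$$
\omega^2p_1^2+(\omega^2+J)p_2^2\le\omega^4\tau^2 .
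$$
By Cauchy–Schwarz,
$$
\mathbb E[US]^2=(p_1-rp_2)^2\le\omega^4\tau^2\Big(\frac1{\omega^2}+\frac{r^2}{\omega^2+J}\Big)=\frac{\omega^2\tau^2}{\Gamma}.
$$
With (21), this gives $A^2b^2\tau^2\ge Q-o(1)$. The arithmetic-geometric mean inequality now yields
$$
A|b|+\tfrac12A^2\tau^2\ge\tfrac32(A^4b^2\tau^2)^{1/3}\ge\big(\tfrac32-o(1)\big)(A^2Q)^{1/3}.
$$
Together with (20), this proves Theorem 3. ∎

### 3. Proof of Theorem 4

The teacher plays no role, so we take $\kappa=1$ and $m=0$. It suffices to consider sequences of pairs along which $\Delta\to0$ and the logarithm of the error ratio is $O(A/\sqrt{\log A})$. By (19), such sequences have $b=o(1)$ and $\sigma^2=o(1/A)$.

By Proposition 1(a), $U=F(h)>0$. The variable $g_1-g_3/\sigma$ is independent of $h$, so $\mathbb E[Ug_1]=-\Psi$. Equation (4) becomes $a\,\mathbb EU=\omega^2$, and (6) gives
$$
\frac{\mathbb EU^2}{(\mathbb EU)^2}=1+\frac{a^2\sigma^2}{\omega^2}=o(A).
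$$

Fix $\delta\in(0,1)$ and put $x=(1+\delta)\sqrt{2\log A}$. The event $|h-a|>x$ has probability $o(1/A)$. By Cauchy–Schwarz, it contributes $o(\mathbb EU)$ to $\mathbb EU$. On the other hand,
$$
\mathbb E[s\mid h]=\tanh\Big(\frac L2+\frac{b(h-a)}{1+\sigma^2}\Big).
$$
Suppose that $|b|x\le(1-\delta)|L|/2$. On the event $|h-a|\le x$, this conditional mean then has the sign of $L$ and magnitude at least $\tanh(\delta|L|/2)$. Since $U>0$, this contradicts (3) for large $A$.

As $\delta$ is arbitrary, $|b|\ge(1-o(1))|L|/(2\sqrt{2\log A})$. Finally, (19) gives
$$
\log(\mathcal E/\epsilon_B)\ge A|b|-O(\log A).
$$
Substituting $A^2\sim\eta/\Delta$ proves the bound. The comparison with $\epsilon^{\rm KD}(\kappa)$ follows from Theorem 3. ∎
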